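\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\cA{{\mathcal A}}
\def\inn{{\mathrm{in}}}
\def\out{{\mathrm{out}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Dimensioning stochastic networks with reservation on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a car-sharing network with double reservation, a booking blocks one parking space at the origin until the car is picked up and one at the destination until it is returned. Fricker and Mohamed analyzed the mean-field limit of the homogeneous network. We study finite networks with arbitrary routes, Poisson demand and admission control. Suppose that demand is balanced, that stations have $K$ spaces, and that the largest offered load of a station is $a\le K$. Suppose also that the mean residual lives of the reservation and trip times are at most a constant times the corresponding means on adjacent routes. We prove that the smallest loss fraction achievable on all routes at once, over fleet sizes and policies, is of order $1/(K-a+\sqrt K)$, whatever the number of stations and the graph. The underlying guarantee also covers unbalanced demand, unequal capacities and a prescribed fleet. Some assumption on the durations is necessary. For trip times with arbitrary laws, zero reservation times, and fixed load and loss target, the worst network with $N$ stations needs $(1+o(1))\log N/\log\log N$ spaces per station.
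\end{abstract}
\maketitle

\section{Introduction}
An operator of a station-based car-sharing system has to decide how many parking spaces and cars are needed to serve a given demand. Reservation makes this question harder, because much of the capacity is taken by cars that have not yet left or not yet arrived. We answer it, up to constant factors, for networks of any size and shape with admission control, under a regularity assumption on the durations.

\subsection{The double reservation model}
In the model of Fricker and Mohamed \cite{FM}, a user books a car at one station and a space at another at the same instant. The user is lost if either is missing. Otherwise the car leaves after a reservation time $\sigma$ and arrives after a further trip time $\tau$.

In \cite{FM} there are $N$ stations with capacity $K$ and request rate $\lambda$, destinations are uniform, and $\sigma,\tau$ are exponential with parameters $\nu,\mu$. If nobody were lost, a station would have on average $a=\lambda(2/\nu+1/\mu)$ blocked spaces. We call this number its \emph{load}. As $N\to\infty$, a station becomes a tandem of four queues with a product-form equilibrium. For the fleet size that makes empty and full stations equally likely, this product form gives $j$ blocked spaces a probability proportional to
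\begin{equation}\label{mf}
(K+1-j)\,\rho^j/j!,\qquad 0\le j\le K,
\end{equation}
for some $\rho\le a$. Given $j$, the number of available cars is uniform. When $a\le K$, the lost fraction is therefore at most $2/(K+1-a)$.

This suggests a dimensioning rule: to lose a fraction $\eps$ of the users, build of order $1/\eps$ spaces on top of the load. The mean-field argument needs every station to exchange cars with many others. On a sparse network, one saturated station can stop its neighbours, which then stop theirs. We ask whether the rule survives.

\subsection{Discussion of the model}

\noindent{\bf Admission control.} The operator may refuse a request that could be served, and chooses the initial positions of the cars. Afterwards only users move cars. Every accepted booking is honoured, and its durations are not known in advance.

\noindent{\bf Durations.} Their laws may depend on the route. Our main assumption, $(H_\kappa)$ in Section~\ref{model}, bounds their mean residual lives by $\kappa$ times the means on adjacent routes. The durations of \cite{FM} satisfy it with $\kappa=1$.

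\noindent{\bf Scope.} Our constants are explicit but large, so the results identify orders of magnitude. The performance guarantees concern the policy constructed here, not the policy that accepts every feasible request.

\subsection{Main results and contribution}

\subsubsection{The dimensioning law}
Conservation of cars and Little's law impose linear constraints on the rates that can be served. Theorem~\ref{main} shows that, under $(H_\kappa)$, these constraints are almost sufficient. If target rates satisfy them with a margin of order $\Delta$ per station, then every route can be served at a fraction $1-O(\kappa/\Delta)$ of its target. The bound does not depend on the number of stations, the graph or the loads.

Theorem~\ref{law} adds a lower bound that holds on each individual network. For balanced demand, common capacity $K$ and largest load $a\le K$, the optimal loss $\eps^*$ satisfies, under $(H_\kappa)$,
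\[
\frac{1}{8(K-a+\sqrt K)}\le \eps^*\le \frac{O(\kappa)}{K-a+\sqrt K}.
\]
Thus a one-way ring and a complete graph obey the same law.

\subsubsection{The role of the durations}
Formula \eqref{mf} involves only mean durations, so one might expect $(H_\kappa)$ to be superfluous. For symmetric demand it is (Theorem~\ref{cycles}). In general it is not. There is a trip time law with finite mean for which, at any fixed capacity, the best throughput per route on a ring tends to zero as the ring grows. With zero reservation times, fixed load and fixed loss target, the capacity needed against all trip time laws is asymptotic to $\log N/\log\log N$ (Theorem~\ref{heavy}).

\subsubsection{The method}
An error made at each station can accumulate along a long cycle. We avoid this by constructing a policy whose invariant measure is known exactly. The policy keeps two records: the \emph{stock} of cars committed to each station, and a \emph{ledger} of bookings, some of which are dummies. Each record has a natural product form. Their product is not invariant, because a congested ledger unbalances the flow of stock.

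The discrepancy would be cancelled by deleting bookings from the ledger at suitable rates, which is not allowed. The key observation is that a deletion has the same effect on the balance equations as two allowed operations together: \emph{prolonging} the entry, and inserting fewer dummies. Assumption $(H_\kappa)$ ensures that there are enough dummies for this exchange.

\subsection{Related works}
Mean-field models with reservation are studied in \cite{BF,FM,FF}. Fricker and Tibi \cite{FT} treat heterogeneous vehicle-sharing networks under blocking rules that preserve a product form. Waserhole and Jost \cite{WJ0} study a fluid approximation of the control problem with finite capacities.

Most guarantees for finite networks assume unlimited parking. With $M$ cars and instantaneous trips, a static policy achieves a fraction $M/(M+N-1)$ of the fluid bound \cite{WJ,BFL}. Travel times are treated in \cite{BFL,BS} and fleet dimensioning in \cite{BWLG}. Elmachtoub and Shi \cite{ES} recently obtained the tight guarantee for static policies. These works rely on the product form of closed queueing networks, which is not available with finite stations and reservation. Kanoria and Qian \cite{KQ} allow finite buffers proportional to the fleet, with bounds that depend on the network. For a line of single-server queues with blocking, Martin \cite{Martin} bounds the throughput uniformly in the length under a moment condition. Our ring example adapts to reserved spaces the obstruction that heavy tails create in such lines.

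The construction borrows several ideas. The stock follows a misanthrope process of Cocozza-Thivent \cite{CT}. The ledger is a variant of an insensitive loss network \cite{Kelly,Zachary}, weighted as in \eqref{mf}. Dummy customers and the emulation of product-form systems are used for scheduling in \cite{JW,SWZ}. Admission rules that preserve a prescribed law appear in \cite{ANN}. The new ingredient is the correction that makes the stock and the ledger exactly independent.

\subsection*{Outline of the paper}
Section~\ref{model} defines the model. Sections~\ref{stock} and~\ref{ledger} construct the stock process and the ledger. Section~\ref{policy} proves the main theorem, and Section~\ref{dimension} derives the dimensioning law. Section~\ref{general} treats arbitrary durations.

\section{The model}\label{model}

\subsection{Requests and policies}
There are $N\ge3$ stations with capacities $K_i\ge1$, a fleet of $M\le\sum_iK_i$ cars, and finitely many routes. Route $e$ leads from station $e^-$ to station $e^+\ne e^-$. Its requests form a Poisson process of rate $\lambda_e>0$. Each request carries a reservation time distributed as $\sigma_e$ and a trip time distributed as $\tau_e$. These times are nonnegative with finite means. All the processes and times are independent.

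A \emph{policy} places the cars at time $0$ and then accepts or refuses each request. It may use past requests, pick-ups and returns, and it may randomize, including in the initial placement. Its throughput on $e$ is
\[
\theta_e=\liminf_{t\to\infty}t^{-1}\,\E(\text{number of requests accepted on $e$ during }[0,t]).
\]

Let $I_i$ be the number of bookings in progress with destination $i$, and $O_i$ the number of reserved cars waiting at $i$. The \emph{stock} $D_i$ is $I_i$ plus the number of available cars at $i$. Then
\begin{equation}\label{phys}
I_i\le D_i\le K_i-O_i,\qquad \sum_iD_i=M.
\end{equation}
A request on $e$ can be accepted if and only if the first inequality is strict at $e^-$ and the second is strict at $e^+$. Acceptance moves one unit of stock from $e^-$ to $e^+$. No other event changes the stock.

\subsection{Flows and loads}
A \emph{flow} is a vector $x$ with $0\le x_e\le\lambda_e$ and
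\[
\sum_{e^-=i}x_e=\sum_{e^+=i}x_e=:\Lambda_i\quad\text{for all }i.
\]
Demand is \emph{balanced} if $\lambda$ is a flow. The loads of a flow are
\[
a_i^\inn=\sum_{e^+=i}x_e\E(\sigma_e+\tau_e),\qquad
a_i^\out=\sum_{e^-=i}x_e\E\sigma_e,\qquad a_i=a_i^\inn+a_i^\out .
\]
Given two vectors $\alpha^\inn,\alpha^\out$, we say that the network \emph{has room for} $(\alpha^\inn,\alpha^\out)$ if
\[
\alpha_i^\inn+\alpha_i^\out\le K_i\ \text{ for all }i,\qquad
\sum_i\alpha_i^\inn\le M\le\sum_i(K_i-\alpha_i^\out).
\]
Under any policy, every limit point of the vector of mean acceptance rates is a flow, because the stock is bounded. By \eqref{phys} and Little's law, the network has room for the loads of this flow.

\subsection{The assumption on durations}
For a random variable $Y\ge0$, let $\widehat Y$ be its largest mean residual life. This is the least number in $[0,\infty]$ such that $\E(Y-t)^+\le\widehat Y\,\P(Y>t)$ for all $t\ge0$. For $\kappa\ge1$, the assumption is as follows.

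\medskip
\noindent$(H_\kappa)$\quad \emph{If $e$ and $e'$ have the same origin or the same destination, including the case $e=e'$, then $\widehat\sigma_e\le\kappa\E\sigma_{e'}$ and $\widehat\tau_e\le\kappa\E\tau_{e'}$.}
\medskip

Exponential, Erlang and constant times satisfy $\widehat Y=\E Y$. Bounded and phase-type times satisfy $\widehat Y<\infty$. Simple reservation, where $\sigma_e=0$ for all $e$, is allowed.

\section{The stock process}\label{stock}
Fix an integer $k\ge1$. The stock of each station will stay within $k$ of a base level. Let $P$ be the probability on $\{-k,\dots,k\}$ proportional to $(k+1-|y|)(k+2-|y|)$, extended by zero to $\Z$. It is symmetric and log-concave, with
\[
P(0)=\frac3{2k+3},\qquad r(y):=\frac{P(y+1)}{P(y)}=\frac{k-y}{k+2-y}\quad(0\le y\le k).
\]
Let $X$ have law $P$. For a function $g$ on $\{-k,\dots,k\}$ and $y,z\in\Z$, put
\[
\Phi_g(y,z)=\sum_{t\ge0}P(y+t)P(z-t)\bigl(g(y+t)-g(z-t)\bigr),
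\]
where terms outside the support of $P$ are zero. For $|y|,|z|\le k$, put $b_g(y,z)=\Phi_g(y,z)/(P(y)P(z))$. Note that $b_g$ is linear in $g$. The following lemma checks the product-form conditions of \cite{CT}.

\begin{lemma}[Misanthrope rates]\label{mis}
If $g$ is nondecreasing, then $b_g\ge0$, $b_g(-k,\cdot)=b_g(\cdot,k)=0$, and
\begin{align}
\Phi_g(y,z)&=\Phi_g(z+1,y-1),\label{rev}\\
b_g(y,z)-b_g(z,y)&=g(y)-g(z),\label{grad}\\
(P\otimes P)(b_g)&=\E(Xg(X)).\label{mean}
\end{align}
\end{lemma}
\begin{proof}
By antisymmetry, the sum defining $\Phi_g$ vanishes when it is extended to all $t\in\Z$. So $\Phi_g(y,z)$ is minus the sum over $t\le-1$, which is \eqref{rev}. Clearly $\Phi_g(y,z)=0$ if $y>k$ or $z<-k$, and by \eqref{rev} also if $y\le-k$ or $z\ge k$. For $y>z$ all terms are nonnegative, and \eqref{rev} reduces the case $y\le z$ to this one. Next,
\[
\Phi_g(y,z)-\Phi_g(y+1,z-1)=P(y)P(z)(g(y)-g(z)).
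\]
Since $\Phi_g(y+1,z-1)=\Phi_g(z,y)$, this is \eqref{grad}. Multiplying it by $y$ and summing over $\Z^2$ gives \eqref{mean}, because $\E X=0$.
\end{proof}

Let $g_*$ be the odd increasing function with $g_*(y)=(1-r(y)^2)/2$ for $1\le y\le k$.

\begin{lemma}[Rates close to one]\label{close}
We have $b_{g_*}\le1$, $g_*(1)\ge1/(k+1)$, and
\[
\E(Xg_*(X))\ge1-3P(0),\qquad \E(|X|g_*(X)^2)\le4P(0).
\]
\end{lemma}
\begin{proof}
We claim that, for $k\ge y>z\ge-k$,
\begin{equation}\label{super}
g_*(y)-g_*(z)\le1-\frac{P(y+1)P(z-1)}{P(y)P(z)}.
\end{equation}
Put $\bar r(0)=1$ and $\bar r(y)=r(y)$ for $y\ge1$. If $y\ge0\ge z$, the fraction is at most
\[
\bar r(y)\bar r(-z)\le\tfrac12\bigl(\bar r(y)^2+\bar r(-z)^2\bigr)=1-g_*(y)+g_*(z).
\]
If $y>z\ge1$, it is at most $\rho=r(y)/r(z)\le1$, while $g_*(y)-g_*(z)=r(z)^2(1-\rho^2)/2\le1-\rho$. The remaining case is symmetric, so \eqref{super} holds.

For $y>z$, \eqref{super} bounds $\Phi_{g_*}(y,z)$ by a telescoping sum equal to $P(y)P(z)$. For $y\le z$, \eqref{rev} and log-concavity give $\Phi_{g_*}(y,z)\le P(z+1)P(y-1)\le P(y)P(z)$. Hence $b_{g_*}\le1$. Also $g_*(1)\ge(1-r(1))/2=1/(k+1)$.

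Since $P(y)(1-r(y))^2\le4P(0)/((k+1)(k+2))$,
\[
\Theta:=\sum_{y=1}^kyP(y)(1-r(y))^2\le2P(0).
\]
Therefore $\E(Xg_*(X))=2\sum_{y\ge1}y(P(y)-P(y+1))-\Theta=1-P(0)-\Theta\ge1-3P(0)$. Finally $g_*(y)\le1-r(y)$ for $y\ge1$, so $\E(|X|g_*(X)^2)\le2\Theta$.
\end{proof}

Let $P_N$ be the law $P^{\otimes N}$ of $C=(C_1,\dots,C_N)$, conditioned on $\sum_iC_i=0$.

\begin{lemma}[Fixed fleet]\label{fleet}
Under $P_N$, the law of $(C_i,C_j)$ is at most $9\,P\otimes P$ for $i\ne j$.
\end{lemma}
\begin{proof}
The convolution power $Q=P^{*m}$ is symmetric and log-concave. Hence $p_m=Q(0)$ is its maximum, and $p_m$ is nonincreasing in $m$. By unimodality, $Q$ gives mass at least $1/3$ to the even integers. Thus
\[
p_{2m}=\sum_yQ(y)^2\ge Q(0)\sum_yQ(2y)\ge p_m/3.
\]
The density of $(C_i,C_j)$ with respect to $P\otimes P$ is at most $p_{N-2}/p_N$. This is at most $9$, since $N\le4(N-2)$.
\end{proof}

\section{The ledger}\label{ledger}

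\subsection{Holds and pools}
Fix a flow $x$. The ledger $\omega$ is a finite collection of \emph{holds} $\xi=(e,u,v)$, where $u$ and $v$ are remaining reservation and trip times. As time passes, $u$ decreases to $0$ at unit speed, then $v$ does, and then the hold disappears. Denote this motion by $S_t$. A hold has \emph{type} $(e,1)$ if $u>0$ and type $(e,2)$ if $u=0<v$. Adding $(e,0,0)$ to the ledger does nothing.

Each station has an \emph{in-pool} and an \emph{out-pool}. The two pools of route $e$ are the out-pool of $e^-$ and the in-pool of $e^+$. Type $(e,1)$ occupies both, and type $(e,2)$ only the second. We write $p\in c$ when type $c$ occupies pool $p$. Let $n=(n_c)$ count the holds by type, and let $n_p$ be the occupancy of $p$. For a pool of station $i$, put $\Lambda_p=\Lambda_i$, and let $a_p$ be $a_i^\inn$ or $a_i^\out$ accordingly.

Give each pool an integer size $L_p\ge1$ and a nonincreasing function $\varphi_p:\{0,\dots,L_p\}\to[0,1]$ that vanishes only at $L_p$. Put $\varphi_c(n)=\prod_{p\in c}\varphi_p(n_p)$.

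Let $F_e$ and $G_e$ be the laws of $(e,\sigma_e,\tau_e)$ and $(e,0,\tau_e)$. On the holds of route $e$, define the measures
\[
m_{e,1}=x_e\,\P(\sigma_e>u)\,du\;\P(\tau_e\in dv),\qquad
m_{e,2}=x_e\,\P(\tau_e>v)\,dv\ \text{ on }\{u=0\}.
\]
Their total masses satisfy $\sum_{c\ni p}|m_c|=a_p$. Let $\varpi$ be the following law of the ledger. The counts have probability
\[
w(n)\propto\prod_c\frac{|m_c|^{n_c}}{n_c!}\prod_p\prod_{j<n_p}\varphi_p(j),\qquad n_p\le L_p\text{ for all }p,
\]
and given the counts, the holds are independent with laws $m_c/|m_c|$. Types of mass zero never occur and are ignored. We have
\begin{equation}\label{ratio}
(n_c+1)\,w(n+1_c)=|m_c|\,\varphi_c(n)\,w(n).
\end{equation}
Consequently, for bounded measurable $H$,
\begin{equation}\label{mecke}
\int\varpi(d\omega)\sum_{\xi\in\omega\text{ of type }c}H(\omega-\xi,\xi)
=\int\varpi(d\omega)\,\varphi_c(n)\int m_c(d\xi)\,H(\omega,\xi).
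\end{equation}

\subsection{A criterion for invariance}
Put $\Pi=P_N\otimes\varpi$. Let $\cA_0$ be the jump generator on pairs $(C,\omega)$ that leaves $C$ fixed and adds holds on each route $e$ with intensity
\[
J_e=x_e\bigl(\varphi_{e,1}F_e+(\varphi_{e,2}-\varphi_{e,1})G_e\bigr).
\]

\begin{lemma}[Invariance]\label{inv}
Consider a Markov process $(C,\omega)$ that follows $S_t$ between jumps and has a jump generator $\cA$ with bounded rates. If $\Pi(\cA f)=\Pi(\cA_0f)$ for all bounded measurable $f$, then $\Pi$ is invariant.
\end{lemma}
\begin{proof}
First let $f(\omega)=\prod_{\xi\in\omega}(1+\chi(\xi))$, where $\chi$ is bounded and is zero on holds that have disappeared. Put $\chi_t=\chi\circ S_t$. The number $\varpi(f\circ S_t)$ is obtained from $\sum_nw(n)$ by replacing each $|m_c|$ with $y_c(t)=|m_c|+m_c(\chi_t)$, keeping the normalizing constant. Now
\[
m_{e,1}(\chi_t)=x_e\E\int_t^{t+\sigma_e}\chi_s(e,\sigma_e,\tau_e)\,ds,\qquad
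m_{e,2}(\chi_t)=x_e\E\int_t^{t+\tau_e}\chi_s(e,0,\tau_e)\,ds .
\]
So the $y_c$ are Lipschitz, with $y_{e,1}'=x_e(G_e-F_e)(\chi_t)$ and $y_{e,2}'=-x_eG_e(\chi_t)$ almost everywhere. Hence
\[
\frac d{dt}\varpi(f\circ S_t)=\sum_cy_c'(t)\,\varpi\bigl(\varphi_c\cdot(f\circ S_t)\bigr)=-\varpi\bigl(\cA_0(f\circ S_t)\bigr).
\]
Integrate in $t$. The monotone class theorem and the hypothesis give, for all bounded measurable $f(C,\omega)$,
\[
\Pi(f)=\Pi(f\circ S_t)+\int_0^t\Pi\bigl(\cA(f\circ S_{t-s})\bigr)\,ds .
\]
The laws $\pi_t$ of the process satisfy $\pi_t(f)=\pi_0(f\circ S_t)+\int_0^t\pi_s(\cA(f\circ S_{t-s}))\,ds$. If $\pi_0=\Pi$, Gr\"onwall's lemma in total variation gives $\pi_t=\Pi$.
\end{proof}

\subsection{The basic policy}
Assume that the network has room for $(L^\inn+k,L^\out+k)$. We can then choose integers $s_i$ with
\[
L_i^\inn+k\le s_i\le K_i-L_i^\out-k,\qquad\sum_is_i=M.
\]
Write the stock as $D_i=s_i+C_i$. At time $0$, draw $(C,\omega)$ from $\Pi$ and place the cars accordingly. All the initial holds are \emph{dummies}, meaning that they correspond to no user.

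Let $\beta_e(C,n)$ be a finite sum of terms $b_g(C_{e^-},C_{e^+})h(n)$, with $g$ nondecreasing and $h\ge0$. Let $\beta_e^*$ be the same sum with $C_{e^-}$ and $C_{e^+}$ exchanged. Suppose that $\beta_e,\beta_e^*\le x_e\varphi_{e,1}$. The \emph{basic policy} has two rules.
\begin{itemize}
\item[-] A request on $e$ is accepted with probability $\beta_e/\lambda_e$. It is then entered in the ledger as a hold with its own durations.
\item[-] Dummies are added on $e$ with intensity $J_e-\beta_e^*F_e\ge0$.
\end{itemize}
These rules use only $C$ and $n$, which the operator observes. Every booking is covered by a hold, so $I_i\le L_i^\inn$ and $O_i\le L_i^\out$. Moreover $\beta_e>0$ forces $C_{e^-}>-k$ and $C_{e^+}<k$. Hence every accepted user finds a car and a space.

\begin{proposition}[Balance defect]\label{defect}
The jump generator $\cA_1$ of the basic policy satisfies
\[
\Pi(\cA_1f)-\Pi(\cA_0f)=\Pi\Bigl(f\sum_e(\beta_e^*-\beta_e)\Bigr).
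\]
\end{proposition}
\begin{proof}
Let $C^e$ be $C$ with one unit moved along $e$, and put $f_e(C,\omega)=\int f(C,\omega+\xi)F_e(d\xi)$. Route $e$ contributes to the left-hand side the $\Pi$-mean of
\[
\beta_e\bigl(f_e(C^e,\omega)-f(C,\omega)\bigr)-\beta_e^*\bigl(f_e(C,\omega)-f(C,\omega)\bigr).
\]
By \eqref{rev}, $P_N(C)\beta_e(C,n)=P_N(C^e)\beta^*_e(C^e,n)$, where both sides are zero if $C$ or $C^e$ is out of range. So the two terms in $f_e$ cancel.
\end{proof}

\section{A policy for every network}\label{policy}

\begin{theorem}[Serving a flow]\label{main}
Assume $(H_\kappa)$. Let $x$ be a flow and $\Delta>0$, and suppose that the network has room for $(a^\inn+\Delta,a^\out+\Delta)$. Then some policy satisfies
\[
\theta_e\ge\Bigl(1-\frac{c_0\kappa}{\Delta}\Bigr)x_e\quad\text{for every route }e,
\]
where $c_0=7000$.
\end{theorem}

The proof has four steps. We may assume $\Delta>c_0$. Take
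\[
k=\lfloor(\Delta-1)/2\rfloor,\qquad L_p=\lceil a_p\rceil+k,\qquad
\varphi_p(j)=\frac{L_p-j}{L_p+1-j}.
\]
Then $L_p+k\le a_p+\Delta$, as the basic policy requires, and $P(0)\le3/\Delta$. A pool with $j$ holds has weight proportional to $L_p+1-j$, as in \eqref{mf}.

\medskip
{\footnotesize\bf STEP 1: MOVING MASS AWAY FROM FULL POOLS.}
We need acceptance weights $h(n)$ that leave a share of the intensity $J_e$ to dummies. They must also differ from a constant only through deletions made near saturation.

\begin{lemma}[Deletion]\label{del}
Let $e$ be a route and $0<q\le1-4/k$. There are functions $h(n)$ and $\psi_c(n)$ such that $0\le h\le\varphi_{e,1}^2$,
\begin{equation}\label{psi}
0\le\psi_c(n)\le\sum_{p\in c,\ p\text{ a pool of }e}\frac2{a_p}\,\one_{\{1-q<4(1-\varphi_p(n_p))\}},
\end{equation}
and, for all bounded measurable $f$,
\begin{equation}\label{transport}
q^2\varpi(f)-\varpi(hf)=\int\varpi(d\omega)\sum_c\psi_c\,\varphi_c\int m_c(d\xi)\bigl(f(\omega+\xi)-f(\omega)\bigr).
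\end{equation}
In particular $\varpi(h)=q^2$.
\end{lemma}
\begin{proof}
Consider one pool $p$. Call $d=L_p-n_p$ the depth of $n$, and write $\phi_d=d/(d+1)$ for the value of $\varphi_p$ at that depth. Put
\[
U_d=\bigl(2-\tfrac12(1-q)(d+2)\bigr)^+\quad(d\ge-1),\qquad W_d=q+\phi_dU_{d-1}\quad(d\ge0).
\]
We check that
\begin{equation}\label{WU}
W_d\le\phi_d^2+U_d .
\end{equation}
If $U_{d-1}=0$, then $W_d=q\le1-4/(d+1)\le\phi_d^2$. Otherwise $W_d=1+2\phi_d-\frac12(1-q)(d+2)$, and \eqref{WU} follows from $2\phi_d\le1+\phi_d^2$.

Define a random procedure on ledgers. At depth $d$, with probability $\min(1,U_d/W_d)$, delete a uniformly chosen hold of $p$ and repeat. Otherwise stop. Since $U_d=0$ for $d\ge k$, deletions take place only when $p$ contains more than $a_p$ holds.

Start the procedure from the measure $qw$. We claim that the mass visiting a vector $n$ of depth $d$ is at most $W_dw(n)$. This is clear for $d=0$. Suppose it holds at depth $d-1$. By \eqref{ratio}, the mass making the step from $n+1_c$ to $n$ is at most
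\begin{equation}\label{step}
U_{d-1}\,w(n+1_c)\frac{n_c+1}{n_p+1}=\frac{U_{d-1}}{n_p+1}\,|m_c|\,\varphi_c(n)\,w(n).
\end{equation}
Here $\varphi_c\le\phi_d$, and $n_p+1>a_p$ whenever $U_{d-1}>0$. The sum of \eqref{step} over $c\ni p$ is therefore at most $\phi_dU_{d-1}w(n)$, which proves the claim. By \eqref{WU}, the mass stopping at $n$ is at most $\phi_d^2w(n)$.

Now start from $q^2w$, and apply the procedure to the two pools $p,p'$ of $e$ in turn. After the first, the measure is at most $\varphi_p^2\,qw$. Deletions can only increase $\varphi_p$, so after the second it is at most $\varphi_p^2\varphi_{p'}^2w$. Write the final measure as $hw$, and the total mass making the step from $n+1_c$ to $n$ as $\psi_c(n)|m_c|\varphi_c(n)w(n)$.

Each stage starts from a measure at most $qw$, so \eqref{step} applies to it. This gives \eqref{psi}, because $U_{d-1}\le2$, and $U_{d-1}>0$ means $1-q<4(1-\phi_d)$.

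Finally, the procedure looks only at types. Given the history of the counts, the holds are thus still independent with laws $m_c/|m_c|$. Summing the changes of $f$ over the successive deletions gives \eqref{transport}.
\end{proof}

{\footnotesize\bf STEP 2: THE ACCEPTANCE RATES.}
We split $g_*$ into layers and slow down the outer ones, which carry little traffic. For $1\le l\le k$, put
\[
\gamma_l=g_*(l)-g_*(l-1),\qquad g_l(y)=\gamma_l\operatorname{sign}(y)\one_{\{|y|\ge l\}},\qquad
q_l=\bigl(1-32\kappa g_*(l)\bigr)^+ .
\]
Each $g_l$ is nondecreasing and $\sum_lg_l=g_*$. By Lemma~\ref{close}, $q_l\le1-4/k$. Let $h^{e,l}$ and $\psi^{e,l}_c$ be given by Lemma~\ref{del} with $q=q_l$, and set them to zero if $q_l=0$. Use the basic policy with
\[
\beta_e(C,n)=x_e\sum_lb_{g_l}(C_{e^-},C_{e^+})\,h^{e,l}(n).
\]
Since $\sum_lb_{g_l}=b_{g_*}\le1$, we have
\begin{equation}\label{beta}
\beta_e,\ \beta_e^*\le x_e\varphi_{e,1}^2 .
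\end{equation}

Because $x$ is a flow, $\sum_ex_e(g_l(C_{e^-})-g_l(C_{e^+}))=0$ for each $l$. With \eqref{grad}, this gives
\[
\sum_e(\beta_e^*-\beta_e)=\sum_{e,l}x_e\bigl(g_l(C_{e^-})-g_l(C_{e^+})\bigr)\bigl(q_l^2-h^{e,l}\bigr).
\]
Proposition~\ref{defect} and \eqref{transport} now yield
\begin{equation}\label{remain}
\Pi(\cA_1f)-\Pi(\cA_0f)=\int d\Pi\sum_c\delta_c\,\varphi_c\int m_c(d\xi)\bigl(f(C,\omega+\xi)-f(C,\omega)\bigr),
\end{equation}
where
\[
\delta_c(C,n)=\sum_{e,l}x_e\bigl(g_l(C_{e^-})-g_l(C_{e^+})\bigr)\psi_c^{e,l}(n).
\]
By \eqref{psi}, layer $l$ contributes through pool $p$ only if $g_*(l)<(1-\varphi_p)/(8\kappa)$. The sum of $\gamma_l$ over these layers is at most $(1-\varphi_p)/(8\kappa)$. The routes using $p$ have total flow $\Lambda_p$, and $|g_l|\le\gamma_l$. Therefore
\begin{equation}\label{delta}
|\delta_c|\le\sum_{p\in c}\frac{\Lambda_p}{2\kappa a_p}(1-\varphi_p).
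\end{equation}

{\footnotesize\bf STEP 3: PROLONGING INSTEAD OF DELETING.}
Write $\delta_c=\delta_c^+-\delta_c^-$. The negative part of \eqref{remain} is cancelled by adding dummies. The positive part calls for deleting holds, but a hold may protect a real user. We use the following lemma instead.

\begin{lemma}[Prolongation]\label{prol}
If $\E Y>0$ and $\widehat Y<\infty$, there is a measurable map $\Psi$ with $\Psi(t)\ge t$ such that the image of the measure $\P(Y>t)\,dt$ under $\Psi$ is at most $\widehat Y$ times the law of $Y$.
\end{lemma}
\begin{proof}
Let $Y^*$ have density $\P(Y>t)/\E Y$. For $t\ge0$,
\[
\P(Y^*>t)\le\min\bigl(1,\widehat Y\,\P(Y>t)/\E Y\bigr).
\]
The right-hand side is the tail of a positive variable $Y'$ whose law is at most $\widehat Y/\E Y$ times that of $Y$. Since $Y^*$ has no atoms, the quantile coupling has the form $Y'=\Psi(Y^*)\ge Y^*$. Modifying $\Psi$ on a null set gives $\Psi(t)\ge t$ everywhere.
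\end{proof}

We \emph{prolong} a hold as follows.
\begin{itemize}
\item[-] For type $(e,1)$, replace $u$ by $\Psi(u)$, using the map associated with $\sigma_e$.
\item[-] For type $(e,2)$, replace $v$ by $\Psi(v)$, using the map associated with $\tau_e$. Then, with probability $\varphi_p(n_p)$, where $p$ is the out-pool of $e$, replace $u=0$ by an independent copy of $\sigma_e$.
\end{itemize}
No pool can overflow in this way. Let $\widetilde m_c$ be the image of $m_c$ under this operation, when the other holds have counts $n$. Lemma~\ref{prol} and the independence of $\sigma_e$ and $\tau_e$ give
\[
\widetilde m_{e,1}\le\widehat\sigma_ex_eF_e,\qquad
\widetilde m_{e,2}\le\widehat\tau_ex_e\bigl(\varphi_pF_e+(1-\varphi_p)G_e\bigr).
\]
Since $\varphi_{e,1}=\varphi_p\varphi_{e,2}$, it follows that
\begin{equation}\label{budget}
\varphi_{e,1}\widetilde m_{e,1}\le\widehat\sigma_eJ_e,\qquad
\varphi_{e,2}\widetilde m_{e,2}\le\widehat\tau_eJ_e .
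\end{equation}

The final policy is the basic policy with three changes. In state $(C,\omega)$, for each type $c$:
\begin{enumerate}
\item[(a)] add dummies with the extra intensity $\delta_c^-\varphi_cm_c$;
\item[(b)] prolong each hold of type $c$ at rate $\delta_c^+(C,n-1_c)$;
\item[(c)] subtract $\delta_c^+\varphi_c\widetilde m_c$ from the intensity of dummies.
\end{enumerate}

\emph{The intensities are nonnegative.} Let $p$ be the out-pool and $p'$ the in-pool of $e$. Assumption $(H_\kappa)$ gives $\Lambda_p\widehat\sigma_e\le\kappa a_p$ and $\Lambda_{p'}(\widehat\sigma_e+\widehat\tau_e)\le\kappa a_{p'}$. So by \eqref{delta},
\[
\widehat\sigma_e\delta^+_{e,1}+\widehat\tau_e\delta^+_{e,2}
\le\tfrac12(1-\varphi_p)+\tfrac12(1-\varphi_{p'})\le1-\varphi_p\varphi_{p'}=1-\varphi_{e,1}.
\]
By \eqref{budget}, rule (c) removes at most $(1-\varphi_{e,1})J_e$ on route $e$. By \eqref{beta}, the basic intensity $J_e-\beta_e^*F_e$ is at least this large.

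\emph{The policy is admissible.} Prolongation never brings forward the time at which a hold leaves a pool. Every booking therefore stays covered, and accepted users still find a car and a space.

The rates depend only on $(C,n)$, so it remains to see that the operator knows the types of the holds at all times. Before any prolongation, a hold changes type or disappears at an observed pick-up or return, or at a time drawn by the operator. When a hold is prolonged at time $t$, the operator keeps following its old schedule in the background. For type $(e,1)$, this reveals $u$ at time $t+u\le t+\Psi(u)$, and $v$ at time $t+u+v\le t+\Psi(u)+v$. For type $(e,2)$, it reveals $v$ at time $t+v\le t+\Psi(v)$. Each new epoch is thus known by the time it occurs. Repeated prolongations follow by induction.

\emph{The law $\Pi$ is invariant.} Let $\cA$ be the jump generator of the final policy. By \eqref{mecke}, rule (b) adds to $\Pi(\cA f)$ the quantity
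\[
\int d\Pi\;\delta_c^+\varphi_c\int(\widetilde m_c-m_c)(d\xi)\,f(C,\omega+\xi).
\]
Rule (c) adds
\[
-\int d\Pi\;\delta_c^+\varphi_c\int\widetilde m_c(d\xi)\bigl(f(C,\omega+\xi)-f(C,\omega)\bigr).
\]
The measures $\widetilde m_c$ and $m_c$ have the same mass. So these two terms cancel the part of \eqref{remain} involving $\delta_c^+$, and rule (a) cancels the part involving $\delta_c^-$. Hence $\Pi(\cA f)=\Pi(\cA_0f)$. The rates are bounded because $(C,n)$ takes finitely many values, and Lemma~\ref{inv} applies.

\medskip
{\footnotesize\bf STEP 4: THE THROUGHPUT.}
The pair $(C,\omega)$ has law $\Pi$ at all times, so
\[
\theta_e=\Pi(\beta_e)=x_e\,P_N\Bigl(\sum_lq_l^2\,b_{g_l}(C_{e^-},C_{e^+})\Bigr).
\]
The function $1-\sum_lq_l^2b_{g_l}$ is nonnegative. Since $1-q_l^2\le64\kappa g_*(l)$, formula \eqref{mean} bounds its mean under $P\otimes P$ by
\begin{align*}
1-\E(Xg_*(X))+64\kappa\sum_lg_*(l)\gamma_l\,\E\bigl(|X|\one_{\{|X|\ge l\}}\bigr)
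&\le3P(0)+64\kappa\,\E\bigl(|X|g_*(X)^2\bigr)\\
&\le259\,\kappa P(0),
\end{align*}
where we used Lemma~\ref{close}. By Lemma~\ref{fleet}, its mean under $P_N$ is at most $9\cdot259\cdot3\kappa/\Delta\le c_0\kappa/\Delta$. This proves Theorem~\ref{main}.\qed

\begin{corollary}[Prescribed fleet and capacities]\label{lp}
Assume $(H_\kappa)$, and suppose that
\[
K_*=\min\Bigl(\min_iK_i,\ \frac MN,\ \frac{\sum_iK_i-M}N\Bigr)
\]
is positive. If the network has room for the loads of a flow $x$, then some policy satisfies $\theta_e\ge(1-3\sqrt{c_0\kappa/K_*})\,x_e$ for all $e$.
\end{corollary}
\begin{proof}
We may assume that $\rho=\sqrt{2c_0\kappa/K_*}<1$. Apply Theorem~\ref{main} to the flow $(1-\rho)x$ with $\Delta=\rho K_*/2$. The total loss is at most $2\rho$.
\end{proof}

Given nonnegative rewards per trip, the best such $x$ solves a linear program whose value bounds the reward rate of every policy. Corollary~\ref{lp} therefore gives a fraction $1-O(\sqrt{\kappa/K_*})$ of the optimal reward, for arbitrary demand rates.

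\section{The dimensioning law}\label{dimension}
Suppose that demand is balanced and that all capacities equal $K$. Let $a$ be the largest load $a_i$ of the flow $\lambda$. Let $\eps^*$ be the infimum of the $\eps$ for which some fleet size and policy achieve $\theta_e\ge(1-\eps)\lambda_e$ on all routes.

\begin{theorem}[Optimal loss]\label{law}
If $a\le K$ and $(H_\kappa)$ holds, then
\[
\frac1{8(K-a+\sqrt K)}\le\eps^*\le\frac{8c_0\kappa}{K-a+\sqrt K}.
\]
The lower bound holds without $(H_\kappa)$.
\end{theorem}
\begin{proof}
Put $Z=K-a+\sqrt K$.

\emph{Upper bound.} If $K-a\ge\sqrt K$, apply Theorem~\ref{main} with $x=\lambda$ and $\Delta=(K-a)/3$. The loss is at most $6c_0\kappa/Z$. Otherwise apply it with $x=(1-K^{-1/2})\lambda$ and $\Delta=\sqrt K/3$. The loss is at most $(1+3c_0\kappa)/\sqrt K\le8c_0\kappa/Z$. In both cases the allowed interval for $M$ has length at least $N\Delta$, so it contains an integer whenever the bound is below one.

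\emph{Lower bound.} Suppose that $\theta_e\ge(1-\eps)\lambda_e$ for all $e$. Take a station with load $a$ and traffic $\Lambda>0$, and drop its index. Let $\overline\E$ denote the limit of time-averaged expectations, along a sequence of horizons for which the averages below converge. Put $p_y=\overline\E\,\one_{\{D=y\}}$.

The stock moves from $y$ to $y+1$ at average rate at most $\Lambda p_y$, and back at average rate at most $\Lambda p_{y+1}$. These two rates are equal. Hence
\[
1-\eps\le\sum_y\min(p_y,p_{y+1})\le1-\max_yp_y .
\]
So if an independent uniform variable on $[-1/2,1/2]$ is added to $D$, the sum has density at most $\eps$. Its mean distance to any point is then at least $1/(4\eps)$. Thus $\overline\E|D-a^\inn|\ge1/(4\eps)-1/4$.

Let $I'\ge I$ be the number of incoming bookings that would be in progress if all requests were accepted. It is Poisson, with mean tending to $a^\inn$. By Little's law, $\overline\E I\ge(1-\eps)a^\inn$ and $\overline\E O\ge(1-\eps)a^\out$. Using \eqref{phys},
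\[
\overline\E|D-a^\inn|\le\overline\E(D-I)+\overline\E(I'-I)+\overline\E|I'-a^\inn|
\le K-(1-\eps)a+\eps a+\sqrt a .
\]
Therefore $1/(4\eps)\le1/4+Z+2\eps K$. If $\eps<1/(8Z)$, the left-hand side exceeds $2Z$. The right-hand side is then at most $3Z/2$, since $Z^2\ge K\ge1$. This is a contradiction.
\end{proof}

In particular, the order $K_*^{-1/2}$ in Corollary~\ref{lp} cannot be improved. To see this, take a homogeneous network with exponential durations, $\E\sigma=\E\tau$, $a=K$ divisible by $3$, and $M=2NK/3$. It has room for the loads of $\lambda$, and $K_*=K/3$.

\section{Arbitrary durations}\label{general}
We now assume only that the durations have finite means. Let
\[
B(a,L)=\frac{a^L/L!}{\sum_{j\le L}a^j/j!},\qquad Q(a,\eta)=\min\{L\ge1:B(a,L)\le\eta\}
\]
be Erlang's formula and its inverse. Every flow is a sum of constant flows $x_\Gamma$ on directed cycles $\Gamma$ with at most $N$ routes.

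\begin{theorem}[Short cycles]\label{cycles}
Let $0<\eps<1$, and let the flow $x$ be a sum of flows on cycles with at most $R$ routes. Put $L_p=Q(a_p,\eps/(4R))$. If the network has room for $(L^\inn+41/\eps,L^\out+41/\eps)$, then some policy satisfies $\theta_e\ge(1-\eps)x_e$ for all $e$.
\end{theorem}
\begin{proof}
Take $k=\lfloor41/\eps\rfloor$ and $\varphi_p(j)=\one_{\{j<L_p\}}$. Let $h_\Gamma(n)$ be the indicator that no pool of a route of $\Gamma$ is full. Use the basic policy with
\[
\beta_e=b_{g_*}(C_{e^-},C_{e^+})\sum_{\Gamma\ni e}x_\Gamma h_\Gamma(n).
\]
By \eqref{grad}, the sum $\sum_e(\beta_e^*-\beta_e)$ telescopes to zero along each cycle. Proposition~\ref{defect} and Lemma~\ref{inv} show that $\Pi$ is invariant.

Summing \eqref{ratio} gives $(j+1)\,w(n_p=j+1)\le a_p\,w(n_p=j)$. Hence $w(n_p=L_p)\le B(a_p,L_p)$, and a union bound gives $\varpi(h_\Gamma)\ge1-\eps/2$. By Lemmas~\ref{close} and~\ref{fleet}, the mean of $b_{g_*}(C_{e^-},C_{e^+})$ is at least $1-27P(0)\ge1-\eps/2$. So $\theta_e=\Pi(\beta_e)\ge(1-\eps)x_e$.
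\end{proof}

The terms $a^j/j!$ are nonincreasing for $j\ge\lfloor a\rfloor$. Thus $B(a,L)\le1/(L+1-a)$ for $L\ge a$, and $Q(a,\eta)\le a+1/\eta$. A symmetric flow, with the same rate from $i$ to $j$ as from $j$ to $i$, has $R=2$. For such flows, the conclusion of Theorem~\ref{main} therefore holds for arbitrary durations, with $49$ in place of $c_0\kappa$. The same is true of Theorem~\ref{law} for symmetric demand.

The dependence on $R$ cannot be removed. Consider the \emph{ring}: $N$ stations of capacity $K$, routes $i\to i+1$ modulo $N$ with unit demand, zero reservation times, and a common trip time law.

\begin{theorem}[Failure of insensitivity]\label{heavy}\leavevmode
\begin{enumerate}
\item[(i)] Fix $K$ and a trip time law with $\P(\tau\ge t)\sim c/(t\log^2t)$ for some $c>0$, so that $\E\tau<\infty$. On the ring, the supremum of $\theta_e$ over all fleet sizes and policies tends to $0$ as $N\to\infty$.
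\item[(ii)] Fix $a>0$ and $0<\eps<1$. Consider all balanced networks with $N$ stations, zero reservation times, arbitrary trip time laws and loads at most $a$. Let $K(N)$ be the least common capacity with which each of them can serve a fraction $1-\eps$ of every route, for some fleet size and policy. Then
\[
K(N)\sim\frac{\log N}{\log\log N}\qquad(N\to\infty).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that every policy on the ring satisfies, for all $t>0$ and $0<\alpha<1$,
\begin{equation}\label{ring}
\theta_e\le\alpha+\frac{KN}t+\P(Y<K)^N,
\end{equation}
where $Y$ is binomial with parameters $\lfloor\alpha t\rfloor$ and $\P(\tau\ge t)$.

Consider a time window $(s,s+t]$. A trip time is independent of the decision to accept the request. We may therefore assign trip times to the bookings accepted on each route in this window, in order, from an i.i.d.\ list. The $N$ lists are independent of each other, of the past and of the requests.

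Suppose that some list has $K$ entries at least $t$ among its first $\lfloor\alpha t\rfloor$. Once these bookings are made, they fill the destination until the window ends. That route therefore accepts at most $\alpha t$ requests. The numbers accepted on consecutive routes differ by at most $K$, because the stock stays in $[0,K]$. So every route accepts at most $\alpha t+KN$ requests.

With probability $\P(Y<K)^N$ there is no such list. In that case we bound the number accepted on $e$ by the number of requests, which has mean $t$ and is independent of the lists. Summing over consecutive windows proves \eqref{ring}.

(i) Take $t=N^2$. Then $\E Y$ is of order $(\log N)^{-2}$, so $N\,\P(Y\ge K)\to\infty$. The right-hand side of \eqref{ring} tends to $\alpha$, which is arbitrary.

(ii) Theorem~\ref{cycles} with $R=N$ gives $K(N)\le Q(a,\eps/(4N))+O(1/\eps)$. By Stirling's formula, this is $(1+o(1))\log N/\log\log N$.

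For the lower bound, take the ring where $\tau=t$ with probability $a/t$, and $\tau=0$ otherwise. Put $\alpha=(1-\eps)/2$ and let $t\to\infty$ in \eqref{ring}. We obtain $\P(Y_0<K(N))^N\ge\alpha$, where $Y_0$ is Poisson with mean $\alpha a$. Hence
\[
\P(Y_0\ge K(N))\le\frac{\log(1/\alpha)}N .
\]
Stirling's formula now gives $K(N)\ge(1-o(1))\log N/\log\log N$.
\end{proof}

Between $(H_\kappa)$ and the very heavy tails of Theorem~\ref{heavy}(i) lie laws such as the lognormal. We do not know whether they allow a guarantee independent of the network.

\end{document}
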